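# Robust Amplify-and-Forward MIMO Relaying with a Direct Link: Constant-Gap Design, Hardness, and the Price of Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study worst-case mutual information (MI) maximization for a two-slot amplify-and-forward (AF) MIMO relay system with a direct link, Gaussian inputs, and channel state information (CSI) at the destination. Let $n$ be the number of relay antennas and $k$ the rank of the relay-destination channel, which is first assumed known. For any compact uncertainty set on the other two links, a convex program gives, to within $3.28k$ bits, the maximin MI of a relay that may randomize its precoder under an average power constraint. With perfect CSI, a fixed precoder within $4k$ bits of the optimum is found in randomized polynomial time, whereas accuracy $ck$ is NP-hard for some constant $c>0$. When only the direct link is uncertain, an explicit random precoder that ignores this link is within $k\log\log n+O(n)$ bits of a fully informed AF relay. The leading term is sharp, and the loss of fixed precoders can be unbounded. Spectral-norm errors on the two hops are covered at an explicit extra cost, which grows when a nominal relay-destination singular value is just above the error radius.**

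***Index Terms*— MIMO relaying, direct link, worst-case robust design, saddle point, constant-gap approximation, NP-hardness.**

## I. Introduction

An AF MIMO relay multiplies its received signal by a precoding matrix and retransmits it. If the destination cannot hear the source, the best precoder is well understood. It connects the eigenmodes of the two hops in order of strength, leaving only a power allocation problem [1]–[3].

Shen, Wang, Levy and Zhao [4] asked whether this picture survives bounded CSI errors. Following work on point-to-point channels [5], [6], they approached the nonconvex maximin problem through its minimax counterpart and reported a channel-diagonalizing saddle point. They left the system with a direct link open.

That system is difficult even with perfect CSI, a case already left open in [1]. The relay spends power on everything it receives, but only the part that the destination has not heard is useful. The two covariance matrices involved need not commute. Single-stream designs, structural results and iterative methods are available [7]–[9]. A water-filling formula is presented as the general optimum in [10], but Section V-C shows that its loss can be unbounded. Constant-gap results for relays that decode or compress [11] do not determine the AF rate. We know of no earlier multi-stream AF design with a direct link whose loss is bounded uniformly over the channels.

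This paper answers three questions for this system. Unless stated otherwise, the relay-destination channel is known.

- *How accurately can the design problem be solved?* For randomized precoders and arbitrary compact uncertainty on the other links, it is a convex program up to $3.28$ bits per stream (Theorem 1). With perfect CSI, a constant gap per stream is efficiently achievable, while a sufficiently small one is NP-hard (Theorem 2).
- *Is eigenmode transmission still adequate?* With perfect CSI it loses at most two bits per relay antenna, if the forwarded modes are chosen according to the direct link (Proposition 1).
- *Is there a saddle point when the direct link is uncertain?* In general there is none. With randomization, however, the minimax and maximin values differ by at most $k\log\log n+O(n)$ bits at every SNR, and the leading term is sharp (Theorems 3 and 4).

Several tools come from elsewhere. Our convex program adapts the Nikolov–Singh relaxation for determinant maximization [12] (see also [13]). Its analysis uses Gurvits' capacity argument [14] and the estimate behind Barvinok's Gaussian determinant estimator [15]. Exponential inapproximability of the largest principal minor is due to Ohsaka [16]. Random relay matrices have been used before to gain diversity [17].

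Section II gives the model. Section III treats the constant-gap design and its complexity, and Section IV the approximate saddle point. Section V covers norm-bounded errors, source precoding and examples. Section VI concludes.

*Notation:* $\log$ is to base 2, $\ln$ is natural, and $\gamma$ is Euler's constant. $A_J$ is the principal submatrix indexed by $J$, and an empty determinant equals 1. Eigenvalues $\lambda_i(\cdot)$ and singular values $s_i(\cdot)$ are in decreasing order. $\|\cdot\|$ is the Euclidean or spectral norm, and $e_j$ is a coordinate vector. Standard matrix inequalities can be found in [18]. We often use $\max\{1,x\}\le e^{x/e}$ for $x\ge0$.

## II. System Model and Problem Formulation

### A. Signal Model

The source, relay and destination have $N_s$, $n$ and $N_d$ antennas. The source transmits in the first slot and the relay in the second:
$$y_0=H_{sd}s+w_0,\qquad y_r=H_{sr}s+w_r,\qquad y_d=H_{rd}Fy_r+w_d .$$
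The input $s$ and the noises are independent $\mathcal{CN}(0,I)$ vectors, the SNRs being absorbed into $H=(H_{sd},H_{sr},H_{rd})$. The relay power is $\operatorname{tr}(FRF^H)$, where $R=I+H_{sr}H_{sr}^H$. Put
$$S=H_{sr}(I+H_{sd}^HH_{sd})^{-1}H_{sr}^H,\qquad N=F^HH_{rd}^HH_{rd}F,\qquad K=N(I+N)^{-1}.$$
The MI between $s$ and $(y_0,y_d)$ is
$$\mathrm{MI}(F,H)=\mathrm{MI}_0(H)+f_S(N),\qquad \mathrm{MI}_0(H)=\log\det(I+H_{sd}^HH_{sd}),$$
where
$$f_S(N)=\log\det(I+SK)=\log\frac{\det(I+(I+S)N)}{\det(I+N)} .\tag{1}$$
The function $f_S$ is nondecreasing in the semidefinite order. We omit the half-duplex factor $1/2$, so all gaps are halved in the normalization of [4].

### B. Imperfect CSI Model

The destination knows $H$. The relay knows only a compact set $\mathcal H$ that contains it. Until Section V, $H_{rd}$ is the same for all members of $\mathcal H$. It has rank $k\ge1$ and thin singular value decomposition $U\Sigma V^H$, with $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_k)$ and $V=[v_1,\dots,v_k]$.

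A *strategy* is a random precoder $F$, redrawn for each symbol from a seed shared with the destination. Its rate is $\mathbb E\,\mathrm{MI}(F,H)$. It is *admissible* if $\mathbb E\operatorname{tr}(FRF^H)\le P$ for every $H\in\mathcal H$, where $P>0$. Fixed precoders are a special case.

### C. Problem Formulation

The robust problem and its counterpart are
$$\mathrm{MI}_{\max\min}=\sup_F\inf_{H\in\mathcal H}\mathbb E\,\mathrm{MI}(F,H),\qquad \mathrm{MI}_{\min\max}=\inf_{H\in\mathcal H}\sup_F\mathbb E\,\mathrm{MI}(F,H),$$
both over admissible strategies. We call $\mathrm{MI}_{\min\max}-\mathrm{MI}_{\max\min}\ge0$ the *price of uncertainty*. It vanishes if a saddle point exists. For a known $H$, we write $\mathrm{MI}^\star$ for the maximum over admissible fixed precoders.

## III. Worst-Case MI Maximization to Within a Constant Gap

We assign one covariance matrix to each stream. Let $\mathcal Q$ be the convex set of tuples $Q=(Q_1,\dots,Q_k)$ of $n\times n$ matrices with
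$$Q_i\succeq0,\qquad \operatorname{tr}Q_i\le1,\qquad \sum_i\sigma_i^{-2}\operatorname{tr}(RQ_i)\le P\quad\text{for all }H\in\mathcal H.$$
Define
$$\Phi(Q,S)=\inf_{z_1,\dots,z_k>0}\Big\{\log\det\Big(I+S\sum_iz_iQ_i\Big)+\sum_i\log\Big(1+\frac1{z_i}\Big)\Big\},\tag{2}$$
$$\mathrm{MI}_{\rm cvx}=\max_{Q\in\mathcal Q}\ \inf_{H\in\mathcal H}\ \{\mathrm{MI}_0(H)+\Phi(Q,S)\}.\tag{3}$$
The objective in (3) is an infimum of continuous concave functions of $Q$. Thus (3) is a convex program and its maximum is attained.

The *Gaussian strategy* associated with $Q$ is
$$F=\sum_{i=1}^k\sigma_i^{-1}v_im_i^H,\qquad m_i\sim\mathcal{CN}(0,Q_i)\ \text{independent}.\tag{4}$$
It has $N=\sum_im_im_i^H$ and $\mathbb EF^HF=\sum_i\sigma_i^{-2}Q_i$, so it is admissible when $Q\in\mathcal Q$. Let
$$D(Q,S)=\mathbb E\det\Big(I+S\sum_im_im_i^H\Big).$$
We need four lemmas.

*Lemma 1:* For $M\in\mathbb C^{k\times n}$ and $\Gamma\succ0$,
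$$f_S(M^H\Gamma M)\ge f_S(M^HM)+\sum_i\log\min\{1,\lambda_i(\Gamma)\}.$$
In particular, dividing $F$ by $\sqrt\theta$, with $\theta\ge1$, costs at most $k\log\theta$ bits.

*Proof:* By monotonicity we may truncate the eigenvalues of $\Gamma$ at 1. Then $\det\Gamma\det(I+B)\le\det(I+\Gamma B)\le\det(I+B)$ for all $B\succeq0$. In (1), apply the first inequality to $B=M(I+S)M^H$ and the second to $B=MM^H$. ∎

The next lemma replaces the forwarded relay noise by a norm constraint on each stream.

*Lemma 2:* For every $F$ there are vectors $m_1,\dots,m_k$, depending only on $F$ and $H_{rd}$, such that
$$K=\sum_im_im_i^H,\qquad \|m_i\|\le1,\qquad \sum_i\sigma_i^{-2}m_im_i^H\preceq F^HF .$$

*Proof:* Let $Z=V^HF$. Then $K=Z^HYZ$, where $Y=\Sigma(I+\Sigma ZZ^H\Sigma)^{-1}\Sigma\preceq\Sigma^2$. Hence $\lambda_i(Y)\le\sigma_i^2$. Take corresponding orthonormal eigenvectors $u_i$ and set $m_i=\lambda_i(Y)^{1/2}Z^Hu_i$. This decomposes $K$, and $\sum_i\sigma_i^{-2}m_im_i^H\preceq Z^HZ\preceq F^HF$. Finally, $m_im_i^H\preceq K\preceq I$. ∎

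*Lemma 3:* If $\operatorname{tr}Q_i\le1$ for all $i$, the strategy (4) satisfies
$$\mathbb Ef_S(N)\ge\log D(Q,S)-(1+\gamma\log e)k .$$

*Proof:* By (1), $f_S(N)\ge\log\det(I+SN)-\log\det(I+N)$. The inequalities of Hadamard and Jensen give
$$\mathbb E\log\det(I+N)\le\sum_i\mathbb E\log(1+\|m_i\|^2)\le k.$$

Let $D_i=\mathbb E[\det(I+SN)\mid m_1,\dots,m_i]$. By the rank-one update formula, $D_i=a+m_i^HBm_i$, where $a\ge1$ and $B\succeq0$ depend only on $m_1,\dots,m_{i-1}$. Given these vectors, $D_i$ has the law of $a+\sum_l\beta_l|\xi_l|^2$ with $\beta_l\ge0$ and $\xi_l\sim\mathcal{CN}(0,1)$, and $D_{i-1}=a+\sum_l\beta_l$. By concavity,
$$\ln\frac{a+\sum_l\beta_l|\xi_l|^2}{D_{i-1}}\ge\sum_l\frac{\beta_l}{D_{i-1}}\ln|\xi_l|^2 .$$
Since $\mathbb E\ln|\xi_l|^2=-\gamma$, we obtain $\mathbb E\ln D_i\ge\mathbb E\ln D_{i-1}-\gamma$. Sum over $i$ and use $D_0=D(Q,S)$. ∎

*Lemma 4:* For all $Q_i\succeq0$, we have $\log D(Q,S)\ge\Phi(Q,S)-k\log e$.

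*Proof:* See Appendix I. ∎

*Theorem 1:* Let $H_{rd}$ be known and let $(H_{sd},H_{sr})$ range over any compact set. Then
$$\mathrm{MI}_{\rm cvx}-3.28k\le\mathrm{MI}_{\max\min}\le\mathrm{MI}_{\rm cvx}.$$
The Gaussian strategy of any maximizer of (3) guarantees the lower bound.

*Proof:* The lower bound follows from Lemmas 3 and 4, because $1+(1+\gamma)\log e<3.28$.

For the upper bound, take any admissible strategy. Apply Lemma 2 to each realization, with a measurable choice of eigenvectors, and put $Q_i=\mathbb E\,m_im_i^H$. Then $Q\in\mathcal Q$. By the Cauchy–Binet formula,
$$\det\Big(I+S\sum_iz_im_im_i^H\Big)=\sum_{L\subseteq\{1,\dots,k\}}c_L\prod_{i\in L}z_i,\qquad c_L\ge0 .$$
After multiplication by $\prod_i(1+1/z_i)$, this is at least $\sum_Lc_L=\det(I+SK)$. Take logarithms and expectations and use concavity of $\log\det$. It follows that $\mathbb Ef_S(N)$ is at most the expression in braces in (2), for every $z$ and every $H$. ∎

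With perfect CSI the randomization can be removed, and a gap linear in $k$ is the best one can expect from an efficient algorithm.

*Theorem 2:* Let $H$ be known, with $H$ and $P$ given by rational numbers in binary.

(a) A randomized polynomial-time algorithm returns an admissible fixed precoder whose MI is at least $\mathrm{MI}^\star-4k$ with probability at least $0.99$.

(b) There is an absolute constant $c>0$ such that estimating $\mathrm{MI}^\star$ to within $ck$ bits is NP-hard, even when $N_s=N_d=n=2k$. So is finding an admissible fixed precoder within $ck$ bits of $\mathrm{MI}^\star$.

*Proof:* See Appendix II. ∎

Three remarks clarify the scope of these results.

- The gaps do not depend on the SNRs, the conditioning of the channels, or the shape of the uncertainty set.
- Program (3) is always convex, but we do not claim that its infimum over an infinite set $\mathcal H$ is easy to evaluate. The design in Section IV needs no optimization.
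- The hard instances have exponentially large gains of polynomial bit length. Part (b) makes no claim about bounded SNR.

## IV. An Approximate Saddle Point

In this section $R$ may be any positive definite matrix that defines the power constraint. We work in its eigenbasis, so that $R=\operatorname{diag}(r_1\ge\dots\ge r_n)$. Call $j\le n$ a *mode* and $i\le k$ a *stream*. The letter $J=\{j_1<\dots<j_l\}$ ranges over sets of at most $k$ modes.

An *eigenmode precoder* sends distinct modes $j_t$ on streams $t$ with powers $p_t$:
$$F=\sum_t(p_t/r_{j_t})^{1/2}\,v_te_{j_t}^H.\tag{5}$$
Its matrix $K$ is diagonal, with entry $p_t\sigma_t^2/(p_t\sigma_t^2+r_{j_t})$ at position $j_t$.

*Lemma 5:* For every $F$ there are $p_1,\dots,p_k\ge0$ with $\sum_tp_t\le\operatorname{tr}(FRF^H)$ such that, for all $J$,
$$\det K_J\le\prod_{t=1}^{|J|}\frac{p_t\sigma_t^2}{p_t\sigma_t^2+r_{j_t}} .\tag{6}$$
Moreover, for every $S\succeq0$,
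$$\det(I+SK)\le2^n\sum_J\det S_J\det K_J .\tag{7}$$

*Proof:* Let $Y=R^{1/2}NR^{1/2}$ and $p_t=\lambda_t(Y)/\sigma_t^2$. The nonzero eigenvalues of $Y$ are those of $Y'=\Sigma V^HFRF^HV\Sigma$. The trace inequality for oppositely ordered eigenvalues gives
$$\sum_tp_t\le\operatorname{tr}(\Sigma^{-2}Y')\le\operatorname{tr}(FRF^H).$$

Since $[(I+N)^{-1}]_J\succeq(I+N_J)^{-1}$, we have $K_J\preceq N_J(I+N_J)^{-1}$. Therefore $\det K_J\le\det Y_J/\det(R_J+Y_J)$. Fiedler's inequality [19] states that $\det(A+B)\ge\prod_t(\lambda_t(A)+\lambda_t(B))$ for $A,B\succeq0$. Together with the interlacing bound $\lambda_t(Y_J)\le\lambda_t(Y)$, it yields (6).

For (7), expand $\det(I+SK)$ by Cauchy–Binet. In a positive semidefinite matrix $A$, the minor with rows $J$ and columns $J'$ has modulus at most $(\det A_J\det A_{J'})^{1/2}$. Hence
$$\det(I+SK)\le\sum_{l=0}^k\Big(\sum_{|J|=l}\sqrt{\det S_J\det K_J}\Big)^2 .$$
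Now apply Cauchy–Schwarz and $\binom nl\le2^n$. ∎

*Proposition 1:* For every known $H$, some admissible eigenmode precoder achieves at least $\mathrm{MI}^\star-2n$.

*Proof:* Apply Lemma 5 to an optimal $F$, and let $J$ index the largest of the at most $2^n$ terms in (7). Use (5) with this $J$ and the powers from the lemma. By (6), its matrix $K'$ satisfies
$$\det(I+SK')\ge\det S_J\det K'_J\ge\det S_J\det K_J\ge4^{-n}\det(I+SK).\qquad∎$$

The best set $J$ depends on the direct link. We now construct one strategy that serves all sets at once.

Put $g_i=P\sigma_i^2/k$. Merge $g_1,\dots,g_k$ and $r_1,\dots,r_n$ into one nonincreasing list, preserving the order within each sequence. Let $d_{ij}\ge1$ be the distance between the positions of $g_i$ and $r_j$ in this list. The *universal strategy* $F_{\rm u}$ is (4) with
$$Q_i=\operatorname{diag}(q_{i1},\dots,q_{in}),\qquad q_{ij}=\frac{\min\{1,g_i/r_j\}}{2(1+\ln n)\,d_{ij}} .\tag{8}$$
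It depends only on $R$, $H_{rd}$ and $P$. Its analysis rests on a counting lemma for the weights
$$w(J)=\prod_{t=1}^{|J|}\min\{1,g_t/r_{j_t}\}.$$

*Lemma 6:* For every $J$, summing over injections $\pi:J\to\{1,\dots,k\}$,
$$\sum_\pi\prod_{j\in J}\frac{\min\{1,g_{\pi(j)}/r_j\}}{d_{\pi(j)j}}\ge e^{-(n+k)}w(J).$$

*Proof:* Mark the modes in $J$ and the streams $1,\dots,|J|$. Scan the list from left to right. When a marked item is reached, match it to any waiting item of the other type. If there is none, let it wait.

At any time all waiting items have the same type. Their number $h(\tau)$ after position $\tau$ does not depend on the choices made. Neither does the set $\mathcal C$ of positions at which a pair is completed. The procedure therefore produces $\prod_{c\in\mathcal C}h(c-1)$ distinct complete matchings.

A pair completed by a mode has $g_i\ge r_j$ and contributes 1 to the numerator. A pair completed by a stream contributes $g_i/r_j$. The streams that complete pairs and the modes that wait are the same in all these matchings, so they all have the same numerator. Always choosing the oldest waiting item matches $t$ with $j_t$. Thus the common numerator is $w(J)$.

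Now fix one matching, and consider a pair at positions $c-d$ and $c$. Since $h$ changes by at most 1 per step,
$$\sum_{\tau=c-d}^{c-1}\frac1{h(\tau)}\ge\sum_{u=0}^{d-1}\frac1{h(c-1)+u}\ge\ln\frac d{h(c-1)} .$$
Sum over all pairs. Each $\tau$ occurs in exactly $h(\tau)$ of the sums on the left, so their total is at most $n+k$. Hence the product of the distances is at most $e^{n+k}\prod_{c\in\mathcal C}h(c-1)$. Summing over the matchings proves the claim. ∎

*Theorem 3:* The universal strategy satisfies $\mathbb E\operatorname{tr}(F_{\rm u}RF_{\rm u}^H)\le P$. For every pair $(H_{sd},H_{sr})$ and every strategy $F$ with $\mathbb E\operatorname{tr}(FRF^H)\le P$,
$$\mathbb E\,\mathrm{MI}(F,H)-\mathbb E\,\mathrm{MI}(F_{\rm u},H)\le\delta_{n,k}:=k\log(1+\ln n)+2.5n+5k .$$
In particular, if only the direct link is uncertain, the price of uncertainty is at most $\delta_{n,k}$.

*Proof:* For fixed $i$, each distance occurs at most twice among the $n$ numbers $d_{ij}$. So $\sum_j1/d_{ij}\le2(1+\ln n)$. This gives $\operatorname{tr}Q_i\le1$ and $\operatorname{tr}(RQ_i)\le g_i$, and the average power is at most $\sum_ig_i/\sigma_i^2=P$.

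Let $W=\sum_Jw(J)\det S_J$. If a realization of $F$ has power $\rho P$, then (6) gives
$$\det K_J\le w(J)\prod_t\max\{1,kp_t/P\}\le w(J)e^{k\rho/e}.$$
Since $\mathbb E\rho\le1$, (7) shows that $F$ satisfies
$$\mathbb Ef_S(N)\le\log W+n+\frac ke\log e.\tag{9}$$

For $F_{\rm u}$, the entries of the vectors $m_i$ are independent and circularly symmetric. In the Cauchy–Binet expansion of $D(Q,S)$ all cross terms therefore have mean zero, and
$$D(Q,S)=\sum_J\det S_J\sum_\pi\prod_{j\in J}q_{\pi(j)j}\ge\frac{e^{-(n+k)}\,W}{(2+2\ln n)^k}$$
by Lemma 6. Combining this with Lemma 3 and (9) bounds the difference of the rates by
$$k\log(1+\ln n)+(1+\log e)n+\big(2+(1+\gamma+e^{-1})\log e\big)k\le\delta_{n,k}.\qquad∎$$

The iterated logarithm comes from the harmonic sum in (8). No other strategy avoids it.

*Theorem 4:* For integers $b\ge2$ and $L\ge1$, let $k=b^L$ and $N_s=N_d=n=bk$. There is a system with both hops known and $L$ possible direct links whose price of uncertainty is at least
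$$k\big((1-1/b)\log L-2\big).$$

*Proof:* See Appendix III. ∎

We draw two conclusions.

- Take $b=\lceil\sqrt{\log L}\,\rceil$ and let $L\to\infty$. The bounds of Theorems 3 and 4 both become $(1+o(1))\,k\log\log n$. The leading term is therefore sharp, including its coefficient.
- Theorem 3 holds for each direct link separately. The relay needs neither an estimate of that link nor its uncertainty set, and it loses no degrees of freedom relative to an informed AF relay.

## V. Extensions and Examples

### A. Norm-Bounded Errors on the Two Hops

As in [4], let $H_{rd}=\hat H_{rd}+\Delta_{rd}$ with $\|\Delta_{rd}\|\le\epsilon_{rd}$. Let $\sigma_1,\dots,\sigma_k$ now be the singular values of $\hat H_{rd}$ that exceed $\epsilon_{rd}$, with $k\ge1$. Let $\bar H_{rd}=U\Sigma V^H$ be the corresponding truncation of $\hat H_{rd}$, and put
$$\ell=2\sum_{i=1}^k\log\frac{\sigma_i}{\sigma_i-\epsilon_{rd}} .$$
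This quantity does not depend on the transmit powers. It is at most $2k$ if no nominal singular value lies in $(\epsilon_{rd},2\epsilon_{rd})$.

We do not use the saddle point theorems of [4]. Their proofs rely on [4, Lemma 2], which as printed fails for $\phi(x)=\sum_i1/x_i$ at the points $(1,1)$ and $(1.9,0.1)$.

*Theorem 5:* (a) Suppose that only $H_{rd}$ is uncertain. Design the fixed precoders of Theorem 2(a) (on success) and Proposition 1 for $\bar H_{rd}$. Their worst-case MI is within $4k+\ell$ and $2n+\ell$ bits, respectively, of the minimax value over fixed precoders.

(b) Suppose that the three links vary independently, with $H_{rd}$ as above, $H_{sd}$ in any compact set, and $\|H_{sr}-\hat H_{sr}\|\le\epsilon_{sr}$. Build $F_{\rm u}$ from $\bar H_{rd}$ and
$$\bar R=I+2\hat H_{sr}\hat H_{sr}^H+2\epsilon_{sr}^2I.$$
Then $F_{\rm u}$ is admissible and, with $\theta=2\max\{1,n/N_s\}$,
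$$\inf_{H\in\mathcal H}\mathbb E\,\mathrm{MI}(F_{\rm u},H)\ge\mathrm{MI}_{\min\max}-\delta_{n,k}-k\log\theta-\ell .$$

*Proof:* All these precoders have the form $F=V\Sigma^{-1}M$. On $\bar H_{rd}$ they give $N=M^HM$. On $H_{rd}$ they give $N=M^HB^HBM$, where $B=U+\Delta_{rd}V\Sigma^{-1}$. By Weyl's inequality,
$$1=s_k(U)\le s_i(B)+s_{k+1-i}(\Delta_{rd}V\Sigma^{-1})\le s_i(B)+\epsilon_{rd}/\sigma_i .$$
By Lemma 1, replacing $\bar H_{rd}$ by $H_{rd}$ therefore costs at most $\ell$ bits. Since $\bar H_{rd}$ lies in the uncertainty ball, (a) follows.

For (b), admissibility holds because $R\preceq\bar R$ throughout $\mathcal H$. Next, let $H_{sr}-\hat H_{sr}$ be uniformly distributed over the matrices whose singular values all equal $\epsilon_{sr}$. The mean of $R$ is then
$$I+\hat H_{sr}\hat H_{sr}^H+(2/\theta)\epsilon_{sr}^2I\succeq\bar R/\theta .$$
So every admissible $F$ satisfies $\mathbb E\operatorname{tr}(F\bar RF^H)\le\theta P$. Apply Theorem 3 to $F/\sqrt\theta$ on $\bar H_{rd}$, and use Lemma 1. For each $(H_{sd},H_{sr})$, the rate of $F_{\rm u}$ on any $H_{rd}$ in the ball is then at least the best admissible rate on $\bar H_{rd}$, minus $\delta_{n,k}+k\log\theta+\ell$. That best rate is at least $\mathrm{MI}_{\min\max}$. ∎

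### B. Source Precoding

When both hops are known, the restriction to white inputs costs little.

*Proposition 2:* Let the source covariance be $Q_s$ with $\operatorname{tr}Q_s\le N_s$. For every $F$ there is a precoder $F'$, not depending on $H_{sd}$, with the following property. With a white input, $F'$ uses no more relay power than $F$ does with $Q_s$, and its MI is smaller by at most $0.54N_s$ bits for every $H_{sd}$.

*Proof:* See Appendix IV. ∎

With both hops known, the achievability guarantees of Sections III and IV thus also hold against joint source and relay design, with this additional gap.

### C. Examples

Both examples use $N_s=n=2$, $N_d=1$, $H_{rd}=[\sqrt T,\,0]$, $P=1$ and $T\ge2$.

*Example 1 (fixed precoders can lose without bound):* Let $H_{sr}=\sqrt T\,I$ and $H_{sd}=\sqrt T\,u^H$, where $u$ is an unknown unit vector. For a fixed $F$, the matrix $K\preceq I$ has rank at most one. Aligning $u$ with its range gives $\mathrm{MI}\le\log(1+2T)$.

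An informed relay forwards the direction orthogonal to $u$ and obtains
$$\log(1+T)+\log\Big(1+\frac{T^2}{1+2T}\Big)\ge2\log(1+T)-1.$$
Every fixed precoder thus loses half of the degrees of freedom in the worst case. The strategy $F_{\rm u}$ loses a bounded number of bits.

*Example 2 (the strongest mode of $S$ can be the wrong one):* Let $H_{sr}=\operatorname{diag}(T^2,\sqrt T)$ and $H_{sd}=[T,\,0]$, so that $S=\operatorname{diag}(T^4/(1+T^2),\,T)$. The rule in [10, Theorem 1] forwards the leading eigenvector of $S(I+S)^{-1}$, which is mode 1. This gives $f_S\le\log(1+1/T)$. Forwarding mode 2 gives $f_S\ge\log T-1$.

## VI. Conclusions

With a direct link, the AF precoder design problem is NP-hard even under perfect CSI. Up to a constant number of bits per stream it is nevertheless convex. For a known second hop and randomized precoders, this remains true under arbitrary compact uncertainty on the other links. With both hops known, ignorance of the direct link costs a randomized relay at most $k\log\log n+O(n)$ bits, and the leading term is sharp.

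The linear terms in our gaps have not been optimized. We have not treated the mean square error criterion. Nor have we obtained a uniform gap when nominal relay-destination singular values approach the error radius from above.

## Appendix I: Stable Polynomials and Proof of Lemma 4

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use three standard facts (see [20]).

- Fixing a variable at a real value gives a stable or zero polynomial.
- A stable univariate polynomial with real coefficients has only real roots.
- If $q$ is stable, so is $q+\partial_iq$. Indeed, $\partial_iq/q$ has nonpositive imaginary part on the domain in question.

Let $A_i=S^{1/2}Q_iS^{1/2}$ and $q_k(z)=\det(I+\sum_iz_iA_i)$. Its coefficients are nonnegative by Cauchy–Binet. It is stable: if $(I+\sum_iz_iA_i)x=0$ and all $\operatorname{Im}z_i>0$, then $x^HA_ix=0$ for all $i$, which forces $x=0$.

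Define $q_{i-1}=(1+\partial_i)q_i|_{z_i=0}$. Each $q_i$ is stable, with nonnegative coefficients and constant term at least 1. For a square matrix $B$ and a random vector $v$,
$$\mathbb E\det(B+vv^H)=(1+\partial_t)\det(B+t\,\mathbb Evv^H)\big|_{t=0},$$
since both sides equal $\det B+\operatorname{tr}(\operatorname{adj}(B)\,\mathbb Evv^H)$. Applying this $k$ times gives $q_0=D(Q,S)$.

We now follow [14]. Fix positive $z_1,\dots,z_{i-1}$. As a polynomial in $t=z_i$,
$$q_i=a\prod_l(1+\beta_lt)\le ae^{\beta t},\qquad \beta_l\ge0,\quad\beta=\sum_l\beta_l,$$
and $q_{i-1}=a(1+\beta)$. Choosing $t=1/\beta$, or $t\to\infty$ if $\beta=0$, gives $\inf_{t>0}(1+1/t)q_i\le e\,q_{i-1}$. Iterating over $i=k,\dots,1$ yields $2^{\Phi(Q,S)}\le e^kq_0$. ∎

## Appendix II: Proof of Theorem 2

### A. The Algorithm

Restrict $z$ in (2) to $[\tau,1/\tau]^k$. Lowering a coordinate to $1/\tau$ increases the objective by at most $\tau\log e$. Raising one to $\tau$ increases it by at most $\tau\|S\|\log e$. So $\tau=0.01/(1+\|S\|)$ changes $\Phi$ by less than $0.02k$.

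The objective is convex in $\ln z$, because the determinant is a polynomial in $z$ with nonnegative coefficients. Its minimum over the box is concave in $Q$. All Lipschitz constants, and the inverse radius of a ball inside $\mathcal Q$, are at most exponential in a polynomial of the input length. The ellipsoid method [21, Ch. 4] therefore finds, in polynomial time, a point of $\mathcal Q$ within $0.05k$ of the optimum of (3). Polynomially many bits also suffice for the decomposition of $H_{rd}$ and for sampling.

Draw $F$ from (4), let $\rho=\operatorname{tr}(FRF^H)/P$, and set $\tilde F=F/\sqrt{\max\{1,\rho\}}$. Every realization of $\tilde F$ is an admissible fixed precoder. By Lemma 1 and $\mathbb E\rho\le1$, the scaling costs at most $(k/e)\log e<0.54k$ bits on average.

Hence $\mathrm{MI}_{\rm cvx}-\mathrm{MI}(\tilde F,H)$ has mean at most $3.9k$, and it is nonnegative by Theorem 1. By Markov's inequality it is at most $4k$ with probability at least $1/40$. Return the best of 200 independent samples, and recall that $\mathrm{MI}^\star\le\mathrm{MI}_{\rm cvx}$. ∎

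### B. Hardness

The independence number $\alpha$ of a $k$-vertex graph of maximum degree three is NP-hard to approximate within some fixed factor greater than one [22]. Since $\alpha\ge k/4$, it is NP-hard to estimate within $c_0k$ for some $c_0>0$.

*Step 1: Principal minors.* Let $G$ be the adjacency matrix and $C_0=\frac{16}{15}(I+G/4)$. Its eigenvalues lie in $[4/15,28/15]$. If a vertex $u\in J$ has a neighbor in $J$, its Schur complement in $(C_0)_J$ is at most $\frac{16}{15}(1-\frac1{16})=1$. Deleting $u$ then does not decrease the determinant. Therefore
$$\max_J\det(C_0)_J=(16/15)^\alpha.\tag{10}$$

*Step 2: The channels.* Give each vertex $u=1,\dots,k$ a pair of coordinates $\{u,u'\}$. Let $C=C_0\oplus I$, with $C_0$ acting on the unprimed coordinates. Let $T=4^{\kappa k}$, where $\kappa$ is a large absolute integer constant.

Let $\Lambda$ and $H_{sr}$ be diagonal, equal to $T^u$ and $T^{2u}$ respectively on pair $u$. Let $P=1$, and let $H_{rd}$ be diagonal of rank $k$ with singular values $\sigma_u=T^{2u+1}$, indexed here in increasing order. Compute a rational $B$ with $\|B^HB-C^{-1}\|\le1/T$, and set $H_{sd}=B\Lambda^{-1/2}H_{sr}$. The instance has polynomial size, and
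$$S=\Lambda^{1/2}C'\Lambda^{1/2},\qquad C'=(B^HB+\Lambda H_{sr}^{-2})^{-1},\qquad\|C'-C\|=O(1/T).$$
Below, $\eta$ denotes any quantity of modulus at most $2^{O(k)}T^{-1/2}$, with constants independent of $\kappa$.

*Step 3: Upper bound.* For an admissible fixed $F$, take the vectors $m_u$ of Lemma 2. They satisfy $\|m_u\|\le1$ and $m_u^HRm_u\le T^{4u+2}$. Let $A$ have columns $a_u=T^{-u/2}\Lambda^{1/2}m_u$. Then
$$\det(I+SK)=T^{k(k+1)/2}\det\big(\operatorname{diag}(T^{-u})+A^HC'A\big).\tag{11}$$
The squared norm of $a_u$ is at most 1 on pair $u$, and at most $1/T$ on the pairs $v<u$ together. It is also at most $1/T$ on the pairs $v>u$ together, because there $T^{v-u}\le T^{4v}T^{-4u-3}$ and the entries of $R$ exceed $T^{4v}$.

Let $A_0$ retain only the entries of each $a_u$ on pair $u$. Then $\|A_0\|\le1$ and $\|A-A_0\|\le\sqrt{2k/T}$. So the last determinant in (11) equals $\det(A_0^HCA_0)+\eta$.

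Let $x_u$ be the entry of $a_u$ at coordinate $u$, and $X=\operatorname{diag}(x_u)$. Then $A_0^HCA_0\preceq X^HC_0X+I-X^HX$. The determinant of the right side is
$$\sum_J\det(C_0)_J\prod_{u\in J}|x_u|^2\prod_{u\notin J}(1-|x_u|^2).$$
This is a convex combination of principal minors, so by (10) it is at most $(16/15)^\alpha$.

*Step 4: Lower bound.* Fix a maximum independent set. On stream $u$, forward coordinate $u$ if the vertex belongs to this set and $u'$ otherwise, with power $1/k$. On the set $J$ of forwarded coordinates, $K$ is diagonal with entries at least $1-2k/T^2$. Hence
$$\det(I+SK)\ge\det S_J\det K_J=T^{k(k+1)/2}\big((16/15)^\alpha+\eta\big).$$

Choose $\kappa$ so that $|\eta|\le1/2$ in both steps. Then
$$\Big|\mathrm{MI}^\star-\mathrm{MI}_0-\tfrac{k(k+1)}2\log T-\alpha\log\tfrac{16}{15}\Big|\le1 .$$
Any $c<c_0\log(16/15)$ now works, since graphs of bounded size can be solved directly. A near-optimal precoder yields an estimate of $\mathrm{MI}^\star$ by evaluation of its MI. ∎

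## Appendix III: Proof of Theorem 4

Fix $b$ and $L$. All limits are as $T\to\infty$.

*Step 1: The channels.* There are $k$ sites. Site $t$ holds $b$ modes with $r_j=T^{2(k-t)+2}$ and one stream with $\sigma_t^2=T^{2(k-t)+1}$. Put $H_{sr}=(R-I)^{1/2}$ and $P=k$. For a mode $j$ at site $u$,
$$r_j/\sigma_t^2\ge T\ \text{ if }u\le t,\qquad r_j/\sigma_t^2\le1/T\ \text{ if }u>t.\tag{12}$$

For $h=1,\dots,L$, divide the sites into consecutive *$h$-blocks* of length $b^h$. The *head* of an $h$-block consists of its first $b^{h-1}$ sites. Let $J_h$ be the set of modes in these heads. Each $h$-block contains $b^h$ streams and $b^h$ modes of $J_h$.

The $h$th direct link is $T^{k+1/2}$ times the projection onto the modes outside $J_h$. The value $\mathrm{MI}_0$ is the same for all $h$. The matrix $S$ is diagonal, with entries $r_j-1$ on $J_h$ and at most $1/T$ elsewhere. Put $\mu=\mathrm{MI}_0+\sum_t\log\sigma_t^2$.

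*Step 2: The informed relay.* In each $h$-block, match the streams in order to the modes of $J_h$, with unit powers. Each stream receives a mode from its own site or an earlier one. By (12), each matched pair has $S_{jj}K_{jj}=(1-o(1))\sigma_t^2$. Thus $\mathrm{MI}_{\min\max}\ge\mu-o(1)$.

*Step 3: An arbitrary strategy.* For an admissible strategy, take the vectors of Lemma 2 and put $a_t=R^{1/2}m_t/\sigma_t$. Then $Z=\sum_t\|a_t\|^2$ has mean at most $k$. By (12), the entries of $a_t$ at sites after $t$ have modulus at most $T^{-1/2}$.

Fix $h$, and let $A$ be the $k\times k$ matrix whose columns are the $a_t$ restricted to $J_h$. Fischer's inequality and $K\preceq I$ give
$$\mathrm{MI}\le\mathrm{MI}_0+\log\det(I+R_{J_h}K_{J_h})+n\log(1+1/T)=\mu+\log\det(\Sigma^{-2}+A^HA)+o(1).$$

Obtain $A_0$ from $A$ by zeroing the entries of each column that lie in later $h$-blocks. Then $A_0$ is block triangular with square diagonal blocks. Let $y_{t,h}$ be the squared norm of $a_t$ on the head of the $h$-block containing $t$. Hadamard's inequality gives $|\det A_0|^2\le\prod_ty_{t,h}$.

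Expand $\det(\Sigma^{-2}+A^HA)-|\det A_0|^2$ in the entries of $A_0$, $A-A_0$, their conjugates, and $\Sigma^{-2}$. Each monomial has degree at most $2k$ in the entries from $A_0$. It has at least one other factor, and all other factors have modulus at most $T^{-1/2}$. Hence there is $\eta=o(1)$, depending only on $k$ and $T$, such that
$$\det(\Sigma^{-2}+A^HA)\le\prod_ty_{t,h}+\eta^k(1+Z)^k\le\prod_t\big(y_{t,h}+\eta(1+Z)\big).$$
By Jensen's inequality, the rate on the $h$th direct link is at most
$$\mu+\sum_t\log\big(\mathbb Ey_{t,h}+\eta(1+k)\big)+o(1).\tag{13}$$

*Step 4: Averaging over $h$.* Call $(t,h)$ *far* if $t$ lies outside the head of its $h$-block. That head is then contained in the $h$-block of $t$ and disjoint from its $(h-1)$-block, a 0-block being a single site. So for fixed $t$, the heads belonging to far pairs are disjoint.

Consequently $\mathbb Ey_{t,h}$ sums to at most $k$ over the $kL(1-1/b)$ far pairs. Over the other $kL/b$ pairs it sums to at most $kL$. Average (13) over $h$ and apply concavity within each group. Uniformly over strategies, the worst-case rate is at most
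$$\mu+k\Big(1-\frac1b\Big)\log\frac1{L(1-1/b)}+\frac kb\log b+o(1)\le\mu-k\Big(1-\frac1b\Big)\log L+k+o(1),$$
because the binary entropy is at most one bit. Comparing with Step 2 for large $T$ proves the theorem. ∎

## Appendix IV: Proof of Proposition 2

Obtain $Q'$ from $Q_s$ by raising every eigenvalue below 1 to 1. Then $Q'\succeq Q_s$, $Q'\succeq I$, and $\log\det Q'\le(N_s/e)\log e<0.54N_s$.

Let $M=\Sigma V^HF$. A sufficient statistic for the second slot is $y=My_r+w$, with $w\sim\mathcal{CN}(0,I_k)$. Let $C_0\preceq C_1$ be the covariances of $My_r$ under $Q_s$ and $Q'$. Since $\lambda_i(C_0)\le\lambda_i(C_1)$, mapping one eigenbasis to the other and scaling gives a matrix $\Theta$ with
$$\|\Theta\|\le1,\qquad\Theta C_1\Theta^H=C_0.$$
Set $F'=V\Sigma^{-1}\Theta M$. Under $Q'$ its power is $\operatorname{tr}(\Sigma^{-2}C_0)$, which is at most the power of $F$ under $Q_s$.

In terms of differential entropies,
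$$\mathrm{MI}=h(y)+h(y_0\mid y)-h(y\mid s)-h(y_0\mid s).$$
Pass from $(Q_s,F)$ to $(Q',F')$. The first and last entropies are unchanged. The entropy $h(y\mid s)$ does not increase, because $\|\Theta\|\le1$.

The entropy $h(y_0\mid y)$ does not decrease. To see this, write the new input as the old input plus an independent Gaussian vector, and condition on that vector, which cannot increase the entropy. What remains is the old $y_0$, observed through $\Theta My_r+w$. This is a degraded version of the old $y$: multiply the old $y$ by $\Theta$ and add independent noise of covariance $I-\Theta\Theta^H$. Thus the MI does not decrease.

Finally, replace $Q'$ by $I$. The relay power does not increase. The MI drops by at most $\log\det Q'$, because $\det(I+Q'B)\le\det Q'\det(I+B)$ for $B\succeq0$. ∎
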